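# Supervised Singular Value Decomposition Below the Detection Threshold: Minimax Rates and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the coefficient matrix and the factor covariance of the Gaussian supervised singular value decomposition (SupSVD) model can be estimated when the dimension $p$ is at least proportional to the sample size $n$. The rank $r$, the number $q$ of supervising variables and the signal strengths are fixed, and the loadings are unknown and arbitrary. Without supervision, a factor below the spectral threshold cannot even be detected consistently. We show that this threshold disappears when the parameters are *controllable*. For distinct factor variances, this means only that every factor has a nonzero regression coefficient. If $\nu$ is the controllability index, which is generically $\lceil r/q\rceil$, the local minimax rate is $\min\{1,n^{-1/2}(p/n)^{\nu}\}$. Locally uniform consistency is therefore possible exactly when $p=o(n^{1+1/(2\nu)})$. The threshold for determining the rank is $p\asymp n^{1+1/(2\nu-1)}$. For distinct factor variances we also find the exact local asymptotic minimax risk, both when $p/n$ converges and when it diverges within the range of consistency.

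*Keywords:* Controllability; Local asymptotic normality; Minimax rate; Spiked covariance model; Supervised dimension reduction; Weak factors.

# 1 Introduction

Principal component analysis (PCA) has a well known limit in high dimensions. Suppose that $p/n\to\gamma$ and the noise variance is $\sigma^2$. A factor with variance below $\sigma^2\sqrt\gamma$ produces no outlying sample eigenvalue (Baik et al., 2005; Paul, 2007). If its direction is unrestricted, no method detects it consistently (Onatski et al., 2013).

Li et al. (2016) proposed the SupSVD model so that additional variables, measured on the same samples, could expose structure that PCA misses. For an $n\times p$ primary matrix $X$ and an $n\times q$ supervision matrix $Y$, the model is

$$
X=UV^T+E,\qquad U=YB+F. \tag{1}
$$

The $p\times r$ loading matrix $V$ has orthonormal columns, and $B$ is $q\times r$. The rows of $F$ are i.i.d. $\mathcal N_r(0,\Sigma)$ with $\Sigma$ positive definite. The entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $F$. Li et al. proved asymptotic normality of the maximum likelihood estimator for fixed $p$ and known $r$. In that regime PCA also finds every factor. Their theory therefore does not say which otherwise invisible factors supervision reveals, or how precisely it measures them.

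In this paper we answer these questions for $B$, $\Sigma$ and $r$. We keep $q$, $r$ and the signal strengths fixed and treat $V$ as a nuisance parameter. Since reduced rank regression finds at most $q$ directions, one might expect supervision to add at most $q$ factors to those found by PCA. In fact it reveals all the factors in

$$
\operatorname{col}(B^T,\ \Sigma B^T,\ \Sigma^2B^T,\dots).
$$

This space can be all of $\mathbb R^r$ even when $q=1$. Suppose that it is, and that exactly $\nu$ blocks are needed to span it. Our results are then as follows.

1. The local minimax rate for $(B,\Sigma)$ is $\min\{1,n^{-1/2}(p/n)^\nu\}$ whenever $p/n$ is bounded below (Theorem 1). It is $n^{-1/2}$ for $p\asymp n$, on both sides of the spectral threshold and at the threshold itself.
2. The rank can be found when $p\ll n^{1+1/(2\nu-1)}$, and cannot when $p\gg n^{1+1/(2\nu-1)}$ (Theorem 2).
3. If the factor variances are distinct and $p/n$ converges, the model with uniformly distributed loadings is locally asymptotically normal. Its information matrix gives the exact minimax constant (Theorem 3).
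4. If the factor variances are distinct, $p/n\to\infty$ and consistency is possible, the exact constant is that of a linear model with a single $q\times q$ Gaussian observation (Theorem 4).

The upper bounds use debiased estimates of the moments $B\Sigma^jB^T$. Statistics of this kind were developed for regression by Dicker (2014) and Kong and Valiant (2018). Our main contribution is the converse: to first order, these statistics contain all the information about $(B,\Sigma)$ that is available when $V$ is unknown. We prove this without evaluating the likelihood. Integration by parts in the latent variables produces a family of quantities whose conditional mean given $X$ is negligible. A polynomial identity from linear systems theory shows that this family and the moment estimates together span the score.

Section 2 treats identification and related work. Section 3 constructs the estimators, and Section 4 states the main results. Section 5 works out two examples, and Section 6 discusses limitations. All proofs are in the Supplement.

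# 2 The SupSVD Model in High Dimensions

Throughout, $q$, $r$ and $\sigma^2$ are fixed, $n\to\infty$, and $\gamma_n=p/n\ge\gamma_0>0$. The matrix $Y$ is deterministic with full column rank. After absorbing a $q\times q$ matrix into $B$, we take $Y^TY=nI_q$. Matrix norms and inner products are Frobenius.

Write $\theta=(B,\Sigma)$, and let $P_\theta$ be the law of $X$ when $V$ is uniformly distributed over matrices with orthonormal columns. Our upper bounds are uniform in $V$ and do not require knowledge of $\sigma^2$. Our lower bounds are proved under $P_\theta$ with $\sigma^2$ known, so they apply to the worst-case $V$.

## 2.1 Controllability and Identification

For orthogonal $Q$, the parameters $(B,\Sigma)$ and $(BQ,Q^T\Sigma Q)$ are equivalent. We measure error by

$$
\operatorname{dist}(\theta',\theta)^2=\min_Q\big\{\|B'-BQ\|^2+\|\Sigma'-Q^T\Sigma Q\|^2\big\}.
$$

Let $\mathcal K_k=\operatorname{col}(B^T,\dots,\Sigma^{k-1}B^T)$, with $\mathcal K_0=\{0\}$. As in linear systems theory (Kailath, 1980), $\theta$ is *controllable* if $\mathcal K_r=\mathbb R^r$. Its *index* $\nu$ is then the smallest $k$ with $\mathcal K_k=\mathbb R^r$.

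Controllability holds exactly when no eigenvector of $\Sigma$ lies in the kernel of $B$. Li et al. take $\Sigma$ diagonal with distinct entries, and then the condition says that no column of $B$ is zero.

Always $\nu\ge\lceil r/q\rceil$, with equality outside a Lebesgue null set. Indeed, equality is a polynomial rank condition. It holds when $\Sigma$ is diagonal with distinct entries and the rows of $B$ are the indicators of a balanced partition of the factors.

Define the *supervised moments*

$$
\mu_j=B\Sigma^jB^T,\qquad j\ge0 .
$$

Let $O_k$ be the $kq\times r$ matrix that stacks $B,B\Sigma,\dots,B\Sigma^{k-1}$. The block Hankel matrices of the moments factor as

$$
M_k=(\mu_{a+b})_{0\le a,b<k}=O_kO_k^T,\qquad M_k'=(\mu_{a+b+1})_{0\le a,b<k}=O_k\Sigma O_k^T. \tag{2}
$$

In particular, $\operatorname{rank}M_k=\dim\mathcal K_k$.

The *realization map* of Ho and Kalman (1966) inverts (2). Given approximate moments of orders $0,\dots,2\nu-1$, choose $O$ so that $OO^T$ is the part of $M_\nu$ belonging to its $r$ largest eigenvalues. Return the first $q$ rows of $O$ as $B$, and $O^+M_\nu'O^{+T}$ as $\Sigma$, where $+$ denotes the Moore–Penrose inverse. Return zero if these eigenvalues are not all positive.

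Finally, let the columns of $W$ be an orthonormal basis of $\mathcal K_{\nu-1}^\perp$, and put $\Phi=B\Sigma^{\nu-1}W$.

**Proposition 1** *Let $\theta$ be controllable with index $\nu$.*

*(i) The realization map is Lipschitz, with respect to* dist, *near the moments of $\theta$. It recovers every $\theta'$ near $\theta$ from its moments, up to equivalence.*

*(ii) The matrix $\Phi$ has full column rank. For symmetric $H$, replacing $\Sigma$ by $\Sigma+WHW^T$ leaves $\mu_0,\dots,\mu_{2\nu-2}$ unchanged and adds $\Phi H\Phi^T$ to $\mu_{2\nu-1}$.*

*(iii) Every direction along which $\mu_0,\dots,\mu_{2\nu-2}$ have zero derivative is the sum of some $(0,WHW^T)$ and a direction tangent to the equivalence class.*

Below the spectral threshold, controllability cannot be dropped.

**Proposition 2** *Let $\gamma_n\to\gamma<\infty$. Suppose that $\Sigma w=\lambda w$ and $Bw=0$ for a unit vector $w$, with $\lambda<\sigma^2\sqrt\gamma$. Let $\theta^-$ be the parameter of rank $r-1$ obtained by deleting this factor. Then $P_\theta$ and $P_{\theta^-}$ are mutually contiguous.*

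## 2.2 Connections with Existing Results

The closest work concerns the variance explained by a regression with a scalar response and unknown design covariance. Kong and Valiant (2018) estimate the analogues of our moments by U-statistics. Their errors have the same orders as those in Proposition 3 below. Verzelen and Gassiat (2018) introduced moment-matching lower bounds for that problem, and Kong and Valiant found the sublinear sample sizes needed for a fixed accuracy. We borrow both the moment estimates and the idea of matching moments. To our knowledge, local minimax rates and efficiency bounds for the latent parameters are new, even for $q=1$. Hong et al. (2026) estimate related moments in a known direction.

Side information is known to help in recovering weak *directions*. Lettau and Pelger (2020) use factor means for this purpose, which corresponds to a constant $Y$. Reeves (2020), Baharav et al. (2025) and Yang et al. (2026) give limiting errors and recovery thresholds for several matrices with shared structure. Our target is the finite-dimensional parameter, which can be estimated consistently although the directions cannot. Without supervision, Bykhovskaya et al. (2025) construct confidence intervals for signal strengths that remain valid near the spectral threshold.

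The space $V\mathcal K_r$ is the envelope of Cook et al. (2010) for model (1). Cook et al. (2013) relate such Krylov spaces to partial least squares.

# 3 Model Estimation

The estimator has three steps and does not require iterative optimization. Its accuracy is described by

$$
\rho_j=n^{-1/2}\gamma_n^{(j+1)/2}.
$$

**Moment Step** Put

$$
\hat\beta=Y^TX/n,\qquad S=(X-Y\hat\beta)^T(X-Y\hat\beta)/n,\qquad \hat\sigma^2=\|X\|^2/(np).
$$

The raw moment $m_j(X)=\hat\beta S^j\hat\beta^T$ is a polynomial in $X$, and the noise biases it. With $\Delta$ the Laplacian in the entries of $X$, define

$$
\hat\mu_j=\sum_{k=0}^{j+1}\frac{(-\hat\sigma^2/2)^k}{k!}\,(\Delta^km_j)(X). \tag{3}
$$

For example, with $S_0=S-(1-q/n)\hat\sigma^2I_p$,

$$
\hat\mu_0=\hat\beta\hat\beta^T-\gamma_n\hat\sigma^2I_q,\qquad 
\hat\mu_1=\hat\beta S_0\hat\beta^T-n^{-1}\hat\sigma^2\operatorname{tr}(S_0)I_q .
$$

In general, (3) involves only $\hat\sigma^2$, the matrices $\hat\beta S^k\hat\beta^T$ and the traces of powers of $S$.

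A *GOE matrix* is symmetric, with independent centered normal entries of variance 2 on the diagonal and 1 above it. Let $\Xi_0^\circ,\Xi_1^\circ,\dots$ be independent GOE matrices of size $d=q+2r$, except that the upper left $q\times q$ block of $\Xi_0^\circ$ is zero. Set

$$
N_0=\begin{pmatrix}I_q\\0\\0\end{pmatrix},\qquad
N_a=\begin{pmatrix}0\\ \Sigma^{1/2}\\ \sigma I_r\end{pmatrix}\Sigma^{a-1}B^T\ \ (a\ge1),\qquad
\zeta_j=\sum_{a+b+c=j+1}(\sigma^2\sqrt\gamma)^c\,N_a^T\Xi_c^\circ N_b. \tag{4}
$$

We regard lists of symmetric matrices as vectors in orthonormal coordinates. Write $\mu^{(J)}=(\mu_0,\dots,\mu_J)$, and let $\Omega_J$ be the covariance matrix of $\zeta^{(J)}=(\zeta_0,\dots,\zeta_J)$.

**Proposition 3** *For fixed $j$, $\mathbb E\|\hat\mu_j-\mu_j\|^2=O(\rho_j^2)$, uniformly in $V$ and over bounded sets of $\theta$. Under any sequences $\theta_n\to\theta$ and $V_n$:*

*(i) If $\gamma_n\to\gamma<\infty$, then $\sqrt n\{\hat\mu^{(J)}-\mu^{(J)}(\theta_n)\}\to_d\mathcal N(0,\Omega_J)$, and $\Omega_J$ is nonsingular.*

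*(ii) If $\gamma_n\to\infty$, then $\rho_j^{-1}\{\hat\mu_j-\mu_j(\theta_n)\}$ converges in law to $\sigma^{2j+2}$ times a $q\times q$ GOE matrix.*

**Realization Step** Let $\tilde\theta$ be the realization map applied to $\hat\mu_0,\dots,\hat\mu_{2\nu-1}$.

If $r$ and $\nu$ are unknown, fix a bound $k_{\max}\ge\nu$ and a sequence $\omega_n\to\infty$. Let $\hat r_k$ count the eigenvalues of $\hat M_k$ that exceed $\omega_n\rho_{2k-2}$. Take $\hat r=\max_{k\le k_{\max}}\hat r_k$, and let $\hat\nu$ be the smallest maximizing $k$.

**Weighting Step** Suppose the factor variances are distinct. Choose the representative with $\Sigma=\operatorname{diag}(\lambda_1>\dots>\lambda_r)$, and identify $\theta$ with $(\operatorname{vec}B,\lambda_1,\dots,\lambda_r)$. The signs of the columns of $B$ are not identified, so in limit statements we align the estimated signs with the true ones. Let $\dot\mu_J$ be the Jacobian of $\mu^{(J)}$ in these coordinates. We take one step of the generalized method of moments (Hansen, 1982):

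$$
\hat\theta=\tilde\theta+(\dot\mu_J^T\Psi\dot\mu_J)^{-1}\dot\mu_J^T\Psi\{\hat\mu^{(J)}-\mu^{(J)}(\tilde\theta)\}, \tag{5}
$$

with $\dot\mu_J$ evaluated at $\tilde\theta$. The weight $\Psi$ depends on the regime.

- When $\gamma_n$ converges, take any $J\ge2\nu-1$ and $\Psi=\Omega_J^{-1}$, evaluated at $(\tilde\theta,\hat\sigma^2,\gamma_n)$. Call the result $\hat\theta_J$.
- When $\gamma_n\to\infty$, take $J=2\nu-1$. Give the last moment weight 1 and the others weight $\kappa_n^2$, where $\kappa_n=\min\{\gamma_n^{1/4},\rho_{2\nu-1}^{-1/2}\}$. Call the result $\hat\theta_*$.

**Algorithm 1** Moment Estimation under the SupSVD Model

1. Compute the debiased moments (3).
2. If needed, estimate $r$ and $\nu$ from the eigenvalues of the matrices $\hat M_k$.
3. Apply the realization map to obtain $\tilde\theta$.
4. For distinct factor variances, diagonalize $\tilde\Sigma$ and apply (5).

# 4 Asymptotic Analysis

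We begin with the rates, which do not require distinct factor variances.

**Theorem 1** *Let $\theta$ be controllable with index $\nu$. For every sufficiently small fixed $\epsilon>0$,*

$$
\inf_{\hat\theta}\ \sup_{\operatorname{dist}(\theta',\theta)\le\epsilon}\ \sup_V\ \mathbb E_{\theta',V}\big[\operatorname{dist}(\hat\theta,\theta')^2\wedge1\big]\ \asymp\ \min\Big\{1,\ \frac1n\Big(\frac pn\Big)^{2\nu}\Big\}.
$$

*The constants do not depend on $n$ or $p$, and $\tilde\theta$ attains the rate. In particular, the risk tends to zero if and only if $p=o(n^{1+1/(2\nu)})$.*

**Theorem 2** *Let $\theta$ be controllable with index $\nu$.*

*(i) If $p=o(n^{1+1/(2\nu-1)})$, then $\rho_{2\nu-2}\to0$. For any $\omega_n\to\infty$ with $\omega_n\rho_{2\nu-2}\to0$, we have $(\hat r,\hat\nu)=(r,\nu)$ with probability tending to one, uniformly in $V$.*

*(ii) If $p/n^{1+1/(2\nu-1)}\to\infty$, there is a fixed parameter $\theta^-$ of rank $\dim\mathcal K_{\nu-1}<r$ such that $\|P_\theta-P_{\theta^-}\|_{TV}\to0$. Rank zero means pure noise.*

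If $B\neq0$ and $\theta$ is not controllable, its moments are those of its restriction to $\mathcal K_r$. Proposition 3 does not require controllability, so both upper bounds hold for that restriction.

We now turn to exact constants. Let $\mathcal L$ be a bounded, uniformly continuous loss with convex symmetric sublevel sets. The local asymptotic minimax risk at scale $\epsilon_n$ is

$$
\mathcal R(\epsilon_n)=\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\|\theta'-\theta\|\le M\epsilon_n}\ \sup_V\ \mathbb E_{\theta',V}\,\mathcal L\big((\hat\theta-\theta')/\epsilon_n\big).
$$

**Theorem 3** *Let $\gamma_n\to\gamma\in(0,\infty)$, and let $\theta$ be controllable with distinct factor variances.*

*(i) The matrices $\mathcal I_J=\dot\mu_J^T\Omega_J^{-1}\dot\mu_J$ are positive definite for $J\ge2\nu-1$ and increase to a finite limit $\mathcal I$.*

*(ii) For each such $J$, and any $\theta_n\to\theta$ and $V_n$, we have $\sqrt n(\hat\theta_J-\theta_n)\to_d\mathcal N(0,\mathcal I_J^{-1})$.*

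*(iii) There are statistics $T_n\to_d\mathcal N(0,\mathcal I)$ such that, under $P_\theta$ and for every fixed $\delta$,*

$$
\log\frac{dP_{\theta+\delta/\sqrt n}}{dP_\theta}=\delta^TT_n-\tfrac12\delta^T\mathcal I\delta+o_P(1).
$$

*Consequently, $\mathcal R(n^{-1/2})=\mathbb E\,\mathcal L(\mathcal N(0,\mathcal I^{-1}))$, and $\hat\theta_J$ approaches this bound as $J$ increases.*

No condition in Theorem 3 relates the factor variances to $\sigma^2\sqrt\gamma$.

For the next result, let $\mathcal D(H)$ be the derivative at $h=0$ of the coordinates of $(B,\Sigma+hWHW^T)$. Its $\lambda_k$ component is $(WHW^T)_{kk}$.

**Theorem 4** *Let $\theta$ be controllable with index $\nu$ and distinct factor variances. Suppose that $\gamma_n\to\infty$ and $\rho=\rho_{2\nu-1}\to0$. Let $\Xi$ be a $q\times q$ GOE matrix.*

*(i) The submodel $H\mapsto P_{(B,\Sigma+\rho WHW^T)}$ is locally asymptotically normal. Its limit experiment consists of observing $\Phi H\Phi^T+\sigma^{4\nu}\Xi$.*

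*(ii) For any $\theta_n=\theta+O(\rho)$ and $V_n$,*

$$
\rho^{-1}(\hat\theta_*-\theta_n)\to_d\sigma^{4\nu}\,\mathcal D(\Phi^+\Xi\,\Phi^{+T}).
$$

*The risk $\mathcal R(\rho)$ equals the expected loss of this limit.*

In the simplest model, the bound of Theorem 3 has a closed form.

**Corollary 1** *Let $q=r=1$, $\sigma^2=1$, $B=b\ne0$, $\Sigma=\lambda$ and $\gamma_n\to\gamma\in(0,\infty)$. Put $\alpha=b^2(1+\lambda)$, and let $x>1$ be the positive root of*

$$
\alpha x^2+(\gamma-\lambda^2-\alpha)x-\gamma=0 .
$$

*The efficient asymptotic variance for estimating $\lambda$ is*

$$
v=2(1+\lambda)^2+\frac{2\gamma}{b^4x^2}\Big(\alpha+\alpha x+\frac\gamma x\Big). \tag{6}
$$

# 5 Examples

## 5.1 One Factor

The first term in (6) is the efficient variance when $V$ is known. The second is the cost of not knowing $V$. It is finite and analytic in $\lambda>0$ for every $b\neq0$.

For instance, let $p=10n$ and $\lambda=3$. Without supervision, this factor cannot be detected consistently. With $b=1$ we get $x=2$ and $v=117$, compared with 32 for known loadings.

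The spectral transition returns as $b\to0$:

$$
v\sim\begin{cases}
2(1+\lambda)^2\lambda^2/(\lambda^2-\gamma),&\lambda>\sqrt\gamma,\\
4\sqrt\gamma\,(1+\lambda)^{3/2}\,|b|^{-1},&\lambda=\sqrt\gamma,\\
2\gamma^{-1}(\gamma-\lambda^2)^3\,b^{-4},&\lambda<\sqrt\gamma .
\end{cases}
$$

The first line agrees with the variance obtained from the central limit theorem of Paul (2007) for the largest sample eigenvalue.

## 5.2 One Supervising Variable and Several Factors

Let $q=1$, let the $\lambda_k$ be distinct, and let all coefficients $b_k$ be nonzero. Then $\nu=r$. Suppose that $\gamma_n\to\gamma$ and all eigenvalues of $\Sigma+B^TB$ are below $\sigma^2\sqrt\gamma$. No singular value of $X$ then separates from the noise (Benaych-Georges and Nadakuditi, 2012), and regression on $Y$ gives a single direction. Nevertheless, Algorithm 1 finds $r$ and estimates all $2r$ parameters at rate $n^{-1/2}$.

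Now let $n\ll p\ll n^{1+1/(2r)}$. The vector $y=W\Phi^+$ solves $B\Sigma^jy=1\{j=r-1\}$ for $0\le j<r$. Lagrange interpolation gives $y_k^{-1}=b_k\prod_{l\ne k}(\lambda_k-\lambda_l)$. By Theorem 4,

$$
\sqrt n\Big(\frac np\Big)^{r}(\hat\lambda_k-\lambda_k)\to_d\frac{\sqrt2\,\sigma^{4r}\,\mathcal N(0,1)}{b_k^2\prod_{l\neq k}(\lambda_k-\lambda_l)^2},
$$

with the same normal variable for every $k$. This limit is optimal.

More supervising variables improve the exponent. For four generic factors, consistency requires $p=o(n^{9/8})$ when $q=1$, $p=o(n^{5/4})$ when $q=2$, and $p=o(n^{3/2})$ when $q=4$.

# 6 Discussion

For the parameters of the SupSVD model, controllability takes the place of the spectral threshold. It decides whether factors below that threshold can be estimated, and its index gives the polynomial cost of dimension. The estimated supervised moments achieve both the optimal rate and the optimal constant.

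The results assume Gaussian errors, isotropic noise, and fixed $q$, $r$ and signal strengths. They do not address estimation of the loadings or scores. As Section 5.2 shows, the optimal constants can be large when the factor variances are close or the coefficients are small. Finite-sample performance remains to be studied.

# Supplement: Proofs and Technical Details

The statistic $\hat\mu_j$ is homogeneous of degree $2j+2$ in $X$, so by rescaling we take $\sigma=1$. Implied constants may depend on $q$, $r$, $\gamma_0$, a bound on the parameters, and the degrees of the polynomials involved. They never depend on $n$, $p$ or $V$.

## A Proofs of Propositions 1 and 2

PROOF OF PROPOSITION 1. (i) The matrix $M_\nu$ has exactly $r$ positive eigenvalues, and the others are zero. The part $\bar M$ belonging to the $r$ largest eigenvalues is therefore a smooth function of nearby inputs. With $O_\nu$ evaluated at $\theta$, the matrix $O=\bar MO_\nu(O_\nu^T\bar MO_\nu)^{-1/2}$ is a smooth solution of $OO^T=\bar M$. Other solutions differ by an orthogonal factor and give equivalent outputs. This proves the Lipschitz property. For $\theta'$ near $\theta$, the matrix $O_\nu(\theta')$ still has rank $r$, and exact recovery follows from (2).

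(ii) If $\Phi y=0$, then $Wy\perp\mathcal K_\nu=\mathbb R^r$, so $y=0$. Now expand $B(\Sigma+WHW^T)^jB^T$. Since $B\Sigma^aW=0$ for $a\le\nu-2$, a nonzero term containing $H$ needs at least $\nu-1$ factors $\Sigma$ at each end. There is no such term for $j\le2\nu-2$. For $j=2\nu-1$, the only one is $\Phi H\Phi^T$.

(iii) Along such a direction, $\dot O_\nu O_\nu^T+O_\nu\dot O_\nu^T=0$. As $O_\nu$ has rank $r$, this forces $\dot O_\nu=O_\nu Q$ with $Q$ antisymmetric. Subtract the direction $(BQ,\Sigma Q-Q\Sigma)$, which is tangent to the equivalence class. We then have $\dot O_\nu=0$. Thus $\dot B=0$, and successively $B\Sigma^a\dot\Sigma=0$ for $a\le\nu-2$. By symmetry, $\dot\Sigma=WHW^T$ for some $H$. ∎

PROOF OF PROPOSITION 2. Take $w$ as the last basis vector, and reveal the first $r-1$ columns $V'$ of $V$. Given $V'$, the matrix $XV'$ has the same law in both models. It is independent of the component of $X$ orthogonal to $V'$.

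Under $\theta^-$, that component is pure noise. Under $\theta$, it is a Gaussian sample in dimension $p-r+1$ with one spike $\lambda$ in a uniform direction. The likelihood ratio depends only on its sample eigenvalues. Onatski et al. (2013) prove that the null and alternative laws of these eigenvalues are mutually contiguous for $\lambda<\sqrt\gamma$. Contiguity is preserved when $V'$ is discarded. ∎

## B Proof of Proposition 3

Write $F=GA$, where $G$ is standard normal and $A$ is symmetric with $A^2=\Sigma$. In Sections B and C, $A$ may be singular. Put

$$
Z=n^{-1/2}(Y,G),\qquad K=\begin{pmatrix}B\\A\end{pmatrix},\qquad \tau=\gamma_n^{-1/2},
$$

so that $U=\sqrt nZK$.

Let $D$ be an $n\times p$ matrix of variables. For a polynomial $P(D)$ whose coefficients may depend on $(G,V)$, define its Wick version $\mathcal WP=(e^{-\Delta/2}P)(E)$. Conditionally on $(G,V)$, the following standard facts hold (Janson, 1997).

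- (W1) Wick versions of homogeneous polynomials of different degrees are orthogonal. If $P=\langle f,D^{\otimes m}\rangle$ and $P'=\langle f',D^{\otimes m}\rangle$, then $\mathbb E[\mathcal WP\,\mathcal WP']=\sum_\pi\langle f,\pi f'\rangle$, summed over permutations of the $m$ factors. In particular, $\mathbb E(\mathcal WP)^2\le m!\|f\|^2$.
- (W2) $\mathbb E[\mathcal WP\,e^{\langle D,E\rangle}]=P(D)e^{\|D\|^2/2}$.
- (W3) For Gaussian polynomials of bounded degree, each $L^k$ norm is at most a constant times the $L^2$ norm.

Let $\mathbf Z=(Z,\ DV/\sqrt n)$, an $n\times d$ matrix, and let $I_0=\operatorname{diag}(I_{q+r},0_r)$. Define

$$
\xi_c=\sqrt n\,\tau^c\big\{\mathbf Z^T(DD^T/n)^c\mathbf Z-1\{c=0\}I_0\big\},\qquad \Xi_c=\mathcal W\xi_c .
$$

The upper left block $\sqrt n(Z^TZ-I)$ of $\xi_0$ does not involve $D$, and it has bounded moments of every order.

Every other entry of $\xi_c$ is a *chain*, which we picture as a path whose edges are the copies of $D$. Its coefficient tensor is a tensor product of the following factors:

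- $I_n/\sqrt n$ for each internal row index;
- $I_p/\sqrt p$ for each internal column index;
- a column of $Z$ or $V$ at each end.

To check the normalization, note that there are $c$ internal column indices. There are $c-1$, $c$ or $c+1$ internal row indices, according as zero, one or two ends are columns of $V$. The norm of the tensor is thus the product of the norms of its end vectors.

**Lemma 1** *(i) Let $P$ be a fixed product of entries of the $\xi_c$. For all fixed $k$ and $m\ge1$,*

$$
\|\mathcal WP\|_{L^k}=O(1),\qquad \|\mathcal W\Delta^mP\|_{L^k}=O\big(n^{-1/2}(np)^{m/2}\big).
$$

*(ii) Any finite collection of the $\Xi_c$ converges jointly to the $\Xi_c^\circ$, in law and in all moments.*

PROOF. (i) The coefficient tensor of a product is the tensor product of the coefficient tensors. The first bound follows from (W1) and (W3).

The Laplacian is a finite sum of contractions of two edges. By the Cauchy–Schwarz inequality, each contraction multiplies the tensor norm by at most $\sqrt{np}$. The first contraction costs less. Contracting two row indices multiplies the norm by $\sqrt n$ if they belong to the same identity factor, and by at most 1 otherwise. The same holds for columns, with $\sqrt p$. Two edges in a disjoint union of paths never share both vertices. Hence the first contraction costs at most $\max(\sqrt n,\sqrt p)=O(n^{-1/2}\sqrt{np})$.

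(ii) The joint law does not depend on $V$. Condition on $G$, noting that $Z^TZ\to I$ in probability.

For two chains, $\langle f,\pi f'\rangle$ is a product of three kinds of terms: inner products of end vectors, the normalizations of the identity factors, and a factor $n$ or $p$ for each closed loop of identity factors. Every loop uses at least two identity factors. The result is therefore $O_P(n^{-1/2})$ unless every identity factor lies in a loop of length two. That happens only when $\pi$ is an isomorphism of the two paths that preserves row and column vertices. By (W1), the conditional covariance of the chains $\Xi_c[a,b]$ and $\Xi_{c'}[a',b']$ tends to

$$
\delta_{cc'}(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}).
$$

We use the following theorem of Nualart and Peccati (2005) and Peccati and Tudor (2005). Suppose that each coordinate of a random vector lies in a Gaussian chaos of fixed order, and that the covariance matrix converges. If all partial self-contractions of each symmetrized coefficient tensor tend to zero, then the vector is asymptotically normal.

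Split the edges of a chain into two nonempty sets, and view $f$ as a matrix indexed by these sets. Some internal vertex has an edge in each set. The matrix thus has $I_n/\sqrt n$ or $I_p/\sqrt p$ as a Kronecker factor, and its operator norm is at most $\|f\|/\sqrt{\min(n,p)}$. Every partial contraction of $f$ with a permuted copy of itself therefore has norm at most $\|f\|^2/\sqrt{\min(n,p)}$. The theorem applies.

The conditional limit does not depend on $G$. The remaining block $\sqrt n(Z^TZ-I)$ converges by the ordinary central limit theorem, and its upper left $q\times q$ block is zero. This gives joint convergence with the stated independence. Convergence of moments follows from (i). ∎

Let $e=N_0$, and define the formal power series

$$
N(z)=\sum_{a\ge0}N_az^a=\begin{pmatrix}I\\A\,n_*(z)\\n_*(z)\end{pmatrix},\qquad n_*(z)=z(I-z\Sigma)^{-1}B^T .
$$

Note that $Bn_*(z)=\sum_j\mu_jz^{j+1}$.

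PROOF OF PROPOSITION 3. We prove the expansion

$$
\hat\mu_j-\mu_j=n^{-1/2}\sum_{a+b+c=j+1}\tau^{-c}N_a^T\Xi_cN_b+O_{L^2}(n^{-1/2}\rho_j). \tag{7}
$$

Substitute $X=UV^T+D$. Then

$$
XX^T/n=DD^T/n+\mathbf ZT\mathbf Z^T,\qquad T=\begin{pmatrix}KK^T&K\\K^T&0\end{pmatrix}.
$$

Put

$$
\Gamma(z)=\mathbf Z^T(I-zDD^T/n)^{-1}\mathbf Z=I_0+n^{-1/2}\sum_c(z/\tau)^c\xi_c .
$$

The resolvent identity gives $\mathbf Z^T(I-zXX^T/n)^{-1}\mathbf Z=(I-z\Gamma T)^{-1}\Gamma$. Since $\mathbf Ze=Y/\sqrt n$, the Schur complement formula gives

$$
\sum_jm_j(X)z^{j+1}=I-\big\{e^T(I-z\Gamma T)^{-1}\Gamma e\big\}^{-1}. \tag{8}
$$

We expand (8) around $\Gamma=I_0$. From $n_*=z(B^T+\Sigma n_*)$ we obtain $(I-zTI_0)N=e(I-Bn_*)$. Hence

$$
(I-zTI_0)^{-1}e=N(I-Bn_*)^{-1}.
$$

At $\Gamma=I_0$, the matrix in braces is therefore $(I-Bn_*)^{-1}$, and the right side of (8) is $Bn_*$. The derivative of $(I-z\Gamma T)^{-1}\Gamma$ in a direction $\dot\Gamma$ is $(I-z\Gamma T)^{-1}\dot\Gamma(I-zT\Gamma)^{-1}$. It follows that the derivative of (8) at $I_0$ is $N^T\dot\Gamma N$.

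Because $e^T\Gamma(0)e=I$, the coefficient of $z^{j+1}$ in (8) is a polynomial of bounded degree in the entries of the matrices $n^{-1/2}\tau^{-c}\xi_c$. Its coefficients depend only on $(B,A)$. In each monomial, the indices $c$ sum to at most $j+1$.

Now apply $\mathcal W$, using that $e^{-\Delta/2}$ commutes with translation. The constant and linear terms give $\mu_j$ and the sum in (7). By Lemma 1(i), the monomials of degree at least two contribute $O_{L^2}(n^{-1/2}\rho_j)$. This proves (7) when $\hat\sigma^2$ is replaced by 1.

Finally, $\hat\sigma^2-1=O((np)^{-1/2})$ in every $L^k$, since the signal contributes $O(1/p)$ and $p\ge\gamma_0n$. Using $\hat\sigma^2$ in (3) adds the finite sum

$$
\sum_{m\ge1}\frac{\{(1-\hat\sigma^2)/2\}^m}{m!}\,\mathcal W\Delta^m\big[m_j(UV^T+\cdot)\big].
$$

The Laplacian removes the term $\mu_j$, and every other product of entries of the $\xi_c$ has a coefficient of order $\rho_j$. By Lemma 1(i) and Hölder's inequality, the sum is $O_{L^2}(n^{-1/2}\rho_j)$. This proves (7).

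The moment bound and both limit laws follow from (7) and Lemma 1. The variable $\zeta_j$ contains the term $\gamma^{(j+1)/2}e^T\Xi^\circ_{j+1}e$. This term is independent of the rest of $\zeta_j$ and of $\zeta_0,\dots,\zeta_{j-1}$, so $\Omega_J$ is nonsingular. ∎

## C The Score Function

In this section $V$ is uniformly distributed. For a $d\times d$ matrix polynomial $P(z)=\sum_cP_cz^c$, put

$$
\Lambda(P)=\sum_c\tau^c\langle P_c,\Xi_c\rangle .
$$

Note that $\Lambda(P)=\Lambda(P^T)$. Define the $d\times2r$ matrix polynomial

$$
R(z)=\begin{pmatrix}0&-zB\\ I&-zA\\ -A&I\end{pmatrix}.
$$

Direct multiplication gives $N^TR=0$.

**Lemma 2** *For a $2r\times d$ matrix polynomial $C(z)$ with bounded degree and coefficients,*

$$
\big\|\mathbb E[\Lambda(RC)\mid X]\big\|_{L^2}=O(p^{-1/2}).
$$

PROOF. For polynomials in $D$, write $P\equiv P'$ if

$$
\mathbb E_{G,V}\big[(P-P')(D)\,e^{\langle D,UV^T\rangle}\big]=0\quad\text{for all }D .
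$$

By (W2) and uniqueness of Laplace transforms, this implies $\mathbb E[\mathcal WP\mid X]=\mathbb E[\mathcal WP'\mid X]$.

Denote the three row blocks of $\xi_c$ by $\xi_c^Y,\xi_c^G,\xi_c^V$, and the first two together by $\xi_c^Z$. The variable $\Lambda(RC)$ is a bounded linear combination of the Wick versions of the entries of

$$
\tau^c(\xi_c^G-A\xi_c^V)\qquad\text{and}\qquad \tau^c(\xi_c^V-\tau K^T\xi_{c+1}^Z). \tag{9}
$$

Fix a column index $a$, and let $w=\sqrt n\,\tau^c(DD^T/n)^c\mathbf Z_a$. Subscripts on $\mathbf Z$, $G$, $U$ and $V$ denote columns.

*Integration by parts in $G$.* We have $G_k^Tw\equiv(DVA)_k^Tw+\operatorname{div}_{G_k}w$. The divergence equals $\tau^c\operatorname{tr}(DD^T/n)^c$ if $a=q+k$, and zero otherwise. Divide by $\sqrt n$. For $c=0$, the divergence cancels the centering term in $\xi_0$. Thus

$$
(\xi_c^G-A\xi_c^V)[k,a]\equiv1\{c\ge1,\ a=q+k\}\ n^{-1/2}\tau^c\operatorname{tr}(DD^T/n)^c .
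$$

For $c\ge1$, the coefficient tensor of $\tau^c\operatorname{tr}(DD^T/n)^c$ has norm 1. By (W1), the first matrix in (9) contributes $O(\tau n^{-1/2})=O(p^{-1/2})$.

*Integration by parts in $V$.* By rotation invariance, the operator

$$
\mathcal A_{ij}=\sum_k\Big(V_{jk}\frac{\partial}{\partial V_{ik}}-V_{ik}\frac{\partial}{\partial V_{jk}}\Big)
$$

maps smooth functions to functions of mean zero. Let $u=u(V)\in\mathbb R^p$ be smooth. Apply $\mathcal A_{ij}$ to $V_{jl}\,u_i\,e^{\langle D,UV^T\rangle}$ and sum over $i$ and $j$. Using $V^TV=I$, we get

$$
(p-1)V_l^Tu\equiv U_l^TDu-\sum_k(V_k^Tu)(U_k^TDV_l)+\operatorname{div}_{V_l}u-\sum_kV_k^T\frac{\partial u}{\partial V_k}V_l. \tag{10}
$$

Take $u=D^Tw$. Then

$$
V_l^Tu=\sqrt n\,\xi_c^V[l,a],\qquad U_l^TDu=p\sqrt n\,\tau\,(K^T\xi^Z_{c+1})[l,a].
$$

Also, $U_k^TDV_l$ is $\sqrt n$ times a bounded linear combination of entries of $\xi_0$.

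The last two terms of (10) vanish unless $a=q+r+m$ for some $m\ge1$. In that case $u=QV_m$ with $Q=\tau^cD^T(DD^T/n)^cD$, and they equal $\delta_{lm}\operatorname{tr}Q-V_l^Tu$. The coefficient tensor of $\operatorname{tr}Q$ has norm $\sqrt{np}$.

Divide (10) by $p\sqrt n$. We find that $(\xi_c^V-\tau K^T\xi^Z_{c+1})[l,a]$ is equivalent to a sum of terms of three kinds:

- a chain times $O(1/p)$;
- products of two chains times $O(\sqrt n/p)$;
- possibly the term $\operatorname{tr}Q/(p\sqrt n)$.

By Lemma 1(i) and (W1), their Wick versions are all $O_{L^2}(p^{-1/2})$. ∎

Consider a continuously differentiable path $h\mapsto(B_h,A_h)$ over a compact interval. Dots on $B$, $A$, $K$ and $\Sigma$ denote derivatives in $h$, and $\mu_j'=d\mu_j/dh$. Let $\dot\ell$ be the derivative of the log density of $P_{\theta_h}$. Differentiating the Gaussian mixture density gives

$$
\dot\ell=\mathbb E[\langle E,\dot UV^T\rangle\mid X]=\sqrt n\,\mathbb E[\Lambda(\dot P)\mid X],\qquad 
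\dot P=\frac12\begin{pmatrix}0&\dot K\\ \dot K^T&0\end{pmatrix}. \tag{11}
$$

Since $\dot\Sigma=A\dot A+\dot AA$,

$$
2N^T\dot PN=\dot Bn_*+n_*^T\dot B^T+n_*^T\dot\Sigma n_*=\sum_j\mu_j'z^{j+1}. \tag{12}
$$

**Lemma 3** *For every fixed $J\ge0$, uniformly along the path,*

$$
\dot\ell=\frac12\sum_{j<J}\rho_j^{-1}\,\mathbb E\big[\langle\mu_j',e^T\Xi_{j+1}e\rangle\mid X\big]+O_{L^2}(\rho_J^{-1}+\tau).
$$

*In particular, if $\mu_j$ is constant along the path for all $j<J$, then*

$$
\|P_{\theta_h}-P_{\theta_0}\|_{TV}=O\big(|h|(\rho_J^{-1}+\tau)\big). \tag{13}
$$

PROOF. The square matrix $(e,R(z))$ is invertible at $z=0$, so it is invertible as a formal power series. Since $N^Te=I$ and $N^TR=0$, the first $q$ rows of the inverse are $N^T$. If $L_0(z)$ denotes the remaining rows, then

$$
I=eN^T+RL_0 . \tag{14}
$$

Multiply $\dot P$ on the left by (14) and on the right by its transpose. This gives

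$$
\dot P=e(N^T\dot PN)e^T+RC+(RC)^T,\qquad C=L_0\dot P\big(Ne^T+\tfrac12L_0^TR^T\big).
$$

Truncate $N^T\dot PN$ and $C$ after degree $J$. Since $R$ has degree one, the error in the identity is a bounded matrix times $z^{J+1}$. Its contribution to (11) is $O_{L^2}(\sqrt n\tau^{J+1})=O_{L^2}(\rho_J^{-1})$. By Lemma 2, the terms containing $R$ contribute $O_{L^2}(\sqrt{n/p})=O_{L^2}(\tau)$. By (12), the first term gives the stated sum.

Bound (13) follows from $\|P_{\theta_h}-P_{\theta_0}\|_{TV}\le\frac12\big|\int_0^h\mathbb E|\dot\ell|\big|$. ∎

## D Proofs of Theorems 1 and 2

PROOF OF THEOREM 1. By Proposition 1(i), for small $\epsilon$ and all $\theta'$ in the neighborhood,

$$
\operatorname{dist}(\tilde\theta,\theta')\wedge1\le\text{const}\cdot\|\hat\mu^{(2\nu-1)}-\mu^{(2\nu-1)}(\theta')\| .
$$

Proposition 3 gives the upper bound.

For the lower bound, take a unit vector $w\perp\mathcal K_{\nu-1}$ and set $\theta_h=(B,\Sigma+hww^T)$. By Proposition 1(ii), bound (13) applies with $J=2\nu-1$. Choose $h=c_0\min(1,\rho_{2\nu-1})$ with $c_0>0$ small. Then $\theta_h$ lies in the neighborhood, and $\|P_{\theta_h}-P_\theta\|_{TV}\le1/2$. Comparing traces gives $\operatorname{dist}(\theta_h,\theta)\ge h/\sqrt r$. Under one of these two laws, any estimator has error at least $h/(2\sqrt r)$ with probability at least $1/4$. ∎

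PROOF OF THEOREM 2. (i) By Proposition 3, $\|\hat M_k-M_k\|=O_P(\rho_{2k-2})$. Weyl's inequality shows that, with probability tending to one, $\hat r_k\le\dim\mathcal K_k$ for all $k\le k_{\max}$. Since $\omega_n\rho_{2\nu-2}\to0$, it also shows that $\hat r_\nu=r$.

(ii) Here $\rho_{2\nu-2}\to\infty$ and $\tau\to0$. Write $\Sigma$ in blocks according to $\mathcal K_{\nu-1}\oplus\mathcal K_{\nu-1}^\perp$. We move the parameter in two stages.

In the first stage, if $\nu\ge2$, shrink the off-diagonal blocks of $\Sigma$ linearly to zero. Positive definiteness is preserved. The matrices $\Sigma^aB^T$ for $a\le\nu-2$ do not change, and neither does the first diagonal block of $\Sigma$. Hence $\mu_0,\dots,\mu_{2\nu-3}$ are constant. If $\nu=1$, shrink $B$ to zero instead.

In the second stage, shrink the second diagonal block of $A$ linearly to zero. This changes no moment.

The final law is that of a model of rank $\dim\mathcal K_{\nu-1}$. Applying (13) to both stages with $J=2\nu-2$ bounds the total variation distance by $O(\rho_{2\nu-2}^{-1}+\tau)\to0$. ∎

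## E Proof of Theorem 3

In the proportional regime, the remainder in Lemma 3 is too large. We replace (14) by a polynomial identity. This is the step that uses controllability, and it works for all signal strengths.

Put $\tau_\infty=\gamma^{-1/2}$. Let $\mathcal H$ be the Hilbert space of symmetric $d\times d$ power series $P$ with $e^TP_0e=0$ and

$$
\|P\|_{\mathcal H}^2=2\sum_c\tau_\infty^{2c}\|P_c\|^2<\infty .
$$

The map $\Lambda^\circ(P)=\sum_c\tau_\infty^c\langle P_c,\Xi^\circ_c\rangle$ is an isometry from $\mathcal H$ into $L^2$. Each entry of each $\zeta_j$ is the image of a polynomial. Let $\mathcal O\subset\mathcal H$ be the closed span of these polynomials. By (4),

$$
\sum_j\mathbb E[\zeta_j\Lambda^\circ(P)]\,z^{j+1}=2N^TPN. \tag{15}
$$

**Lemma 4** *If $\theta$ is controllable, every $P\in\mathcal O^\perp$ is a limit in $\mathcal H$ of elements $RC+(RC)^T$ with $C$ a polynomial.*

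PROOF. We first construct a polynomial left inverse of $R$. This is a form of the Bezout identity for controllable pairs (Kailath, 1980).

Since $O_\nu$ has rank $r$, we can write $\Sigma^\nu=\sum_{a<\nu}Q_aB\Sigma^a$ for some matrices $Q_a$. Modulo left polynomial multiples of $I-z\Sigma$, we have $z^a\Sigma^a=I$. Modulo the same multiples, therefore,

$$
I=z^\nu\Sigma^\nu=\sum_{a<\nu}z^{\nu-a}Q_aB .
$$

Thus $I$ is a left polynomial combination of $zB$ and $I-z\Sigma$.

The first block row of $R$ is $(0,-zB)$. The third row plus $A$ times the second is $(0,I-z\Sigma)$. Hence $(0,I)$ is a left polynomial combination of the block rows. Adding $zA(0,I)$ to the second row gives $(I,0)$. So there is a polynomial $L$ with $LR=I$.

Put $\Pi=I-RL$. Then $\Pi R=0$, and (14) gives $\Pi=\Pi eN^T$. If $P\perp\mathcal O$, then $N^TPN=0$ by (15), and hence $\Pi P\Pi^T=0$. Expanding $P=(\Pi+RL)P(\Pi+RL)^T$ yields

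$$
P=RC+(RC)^T,\qquad C=LP\big(\Pi^T+\tfrac12L^TR^T\big).
$$

Multiplication by a fixed polynomial is bounded for the weighted norm. Thus $C$ has finite norm, and its truncations give the required approximations. They lie in $\mathcal H$ because $e^TR(0)=0$. ∎

**Lemma 5** *Let $p_{n,t}$, $0\le t\le1$, be positive densities, continuously differentiable in $t$, with scores $\dot\ell_{n,t}$. Suppose that the real statistics $T_n$ are tight under $p_{n,0}$, and that for some $v\ge0$,*

$$
\sup_t\mathbb E_{n,t}|\dot\ell_{n,t}-T_n+tv|\to0 .
$$

*Then $\log(p_{n,1}/p_{n,0})=T_n-v/2+o_P(1)$ under $p_{n,0}$.*

PROOF. Differentiate $p_{n,t}\exp(-tT_n+t^2v/2)$ in $t$ and integrate. For each $M$,

$$
\int_{|T_n|\le M}\big|p_{n,1}e^{-T_n+v/2}-p_{n,0}\big|\le e^{M+v/2}\sup_t\mathbb E_{n,t}|\dot\ell_{n,t}-T_n+tv|\to0 .
$$

Tightness completes the proof. ∎

We also use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Section 3.11). It applies to a differentiable parameter in a locally asymptotically normal model, and to losses with closed, convex, symmetric sublevel sets. It states that the local asymptotic minimax risk is at least the risk of the efficient linear estimator in the Gaussian limit experiment.

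PROOF OF THEOREM 3. (i) By Proposition 1(ii) and (iii), only directions tangent to the equivalence class leave $\mu^{(2\nu-1)}$ stationary. Because the $\lambda_k$ are distinct, no nonzero coordinate direction is of this kind. Thus $\dot\mu_J$ is injective, and $\mathcal I_J$ is positive definite, for $J\ge2\nu-1$.

For a coordinate direction $\delta$, let $\dot P_\delta\in\mathcal H$ be the matrix in (11). By (12) and (15), the covariance of $\zeta^{(J)}$ with $\Lambda^\circ(\dot P_\delta)$ is $\dot\mu_J\delta$. The projection of $\Lambda^\circ(\dot P_\delta)$ onto the span of $\zeta^{(J)}$ is therefore

$$
\Lambda^\circ(Q_{\delta,J})=\delta^T\dot\mu_J^T\Omega_J^{-1}\zeta^{(J)},
$$

for a polynomial $Q_{\delta,J}$. Its squared norm is $\delta^T\mathcal I_J\delta$. As $J$ increases, $Q_{\delta,J}$ converges to the projection $Q_\delta$ of $\dot P_\delta$ onto $\mathcal O$. The norms increase and are bounded by $\|\dot P_\delta\|_{\mathcal H}$. This proves (i).

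(ii) Propositions 1 and 3 give $\tilde\theta-\theta_n=O_P(n^{-1/2})$. A Taylor expansion in (5) gives

$$
\sqrt n(\hat\theta_J-\theta_n)=\mathcal I_J^{-1}\dot\mu_J^T\Omega_J^{-1}\sqrt n\{\hat\mu^{(J)}-\mu^{(J)}(\theta_n)\}+o_P(1).
$$

Now apply Proposition 3(i).

(iii) Define

$$
T_{n,J}(\theta')=\sqrt n\,\dot\mu_J^T\Omega_J^{-1}\{\hat\mu^{(J)}-\mu^{(J)}(\theta')\},
$$

with $\dot\mu_J$ and $\Omega_J$ evaluated at $\theta$. Fix $\eta>0$. Applying Lemma 4 to $\dot P_\delta-Q_\delta$, we find polynomials $C$ and $P'$ such that

$$
\dot P_\delta=Q_{\delta,J}+RC+(RC)^T+P',\qquad \|P'\|_{\mathcal H}\le\|Q_\delta-Q_{\delta,J}\|_{\mathcal H}+\eta .
$$

Let $\theta_n\to\theta$, and apply $\mathbb E[\Lambda(\cdot)\mid X]$ under $P_{\theta_n}$. All degrees are fixed. By Lemma 1, replacing $(\theta,\tau_\infty)$ by $(\theta_n,\tau)$ in the coefficients therefore costs $o_{L^2}(1)$. Up to such errors, the terms behave as follows.

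- By (11), the left side gives $n^{-1/2}\delta^T\dot\ell_{\theta_n}$, where $\dot\ell_{\theta_n}$ is the score vector.
- By (7), $\Lambda(Q_{\delta,J})$ equals $\delta^TT_{n,J}(\theta_n)$, which is a function of $X$.
- By Lemma 2, the terms containing $R$ vanish.
- By Lemma 1(ii), the $L^2$ norm of $\Lambda(P')$ tends to $\|P'\|_{\mathcal H}$.

Let $\eta\to0$, and let $\delta$ run over a basis. We obtain numbers $\epsilon_J\to0$ such that, for every $\theta_n\to\theta$,

$$
\limsup_n\big\|n^{-1/2}\dot\ell_{\theta_n}-T_{n,J}(\theta_n)\big\|_{L^2(P_{\theta_n})}\le\epsilon_J .
$$

Moreover, $T_{n,J}(\theta+\delta/\sqrt n)=T_{n,J}(\theta)-\mathcal I_J\delta+o(1)$, uniformly for bounded $\delta$. Under $P_\theta$, we have $T_{n,J}(\theta)\to_d\mathcal N(0,\mathcal I_J)$.

Choose $J_n\to\infty$ slowly enough, and put $T_n=T_{n,J_n}(\theta)$. Then $T_n\to_d\mathcal N(0,\mathcal I)$, and for every $M$,

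$$
\sup_{\|\delta\|\le M}\big\|n^{-1/2}\dot\ell_{\theta+\delta/\sqrt n}-T_n+\mathcal I\delta\big\|_{L^2(P_{\theta+\delta/\sqrt n})}\to0 .
$$

Lemma 5, applied to the path $\theta+t\delta/\sqrt n$, proves (iii).

The Hájek–Le Cam theorem now gives $\mathcal R(n^{-1/2})\ge\mathbb E\,\mathcal L(\mathcal N(0,\mathcal I^{-1}))$. Part (ii) holds along all sequences, so $\mathcal R(n^{-1/2})\le\mathbb E\,\mathcal L(\mathcal N(0,\mathcal I_J^{-1}))$ for each $J\ge2\nu-1$. Let $J\to\infty$. ∎

## F Proof of Theorem 4

PROOF. (i) Let $\theta_t=(B,\Sigma+t\rho WHW^T)$. Apply Proposition 1(ii) and Lemma 3 with $J=2\nu$. Since $\rho/\rho_{2\nu}=\tau$, the score in $t$ is

$$
\dot\ell_{n,t}=\tfrac12\mathbb E\big[\langle\Phi H\Phi^T,e^T\Xi_{2\nu}e\rangle\mid X\big]+O_{L^2}(\tau).
$$

By (7), uniformly in $t$,

$$
e^T\Xi_{2\nu}e=\rho^{-1}\{\hat\mu_{2\nu-1}-\mu_{2\nu-1}(\theta)\}-t\,\Phi H\Phi^T+o_{L^2}(1).
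$$

Lemma 5 therefore applies with

$$
T_n=\tfrac12\big\langle\Phi H\Phi^T,\ \rho^{-1}\{\hat\mu_{2\nu-1}-\mu_{2\nu-1}(\theta)\}\big\rangle,\qquad v=\tfrac12\|\Phi H\Phi^T\|^2 .
$$

By Proposition 3(ii), $T_n-v/2$ converges to the log likelihood ratio of the stated Gaussian experiment.

(ii) Split $\dot\mu_{2\nu-1}$ at $\theta$ into the Jacobian $L_1$ of the lower moments and the Jacobian $L_2$ of the last moment. We have $\tilde\theta-\theta_n=O_P(\rho)$. Also $\kappa_n\to\infty$, $\kappa_n\rho\to0$ and $\kappa_n\tau\to0$.

The weighted Jacobian $\Psi^{1/2}\dot\mu_{2\nu-1}$ has smallest singular value bounded below. Its values at $\tilde\theta$ and $\theta$ differ by $O_P(\kappa_n\rho)=o_P(1)$, and hence so do their Moore–Penrose inverses. After weighting, the Taylor remainder in (5) is $O_P(\kappa_n\rho^2)$, and the errors of the lower moments are $O_P(\kappa_n\tau\rho)$. Both are $o_P(\rho)$. Thus

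$$
\rho^{-1}(\hat\theta_*-\theta_n)=\arg\min_\delta\big\{\kappa_n^2\|L_1\delta\|^2+\|e^T\Xi_{2\nu}e-L_2\delta\|^2\big\}+o_P(1).
$$

As $\kappa_n\to\infty$, this linear least squares map converges to least squares over $\ker L_1$. By Proposition 1, $\ker L_1$ is the range of $\mathcal D$, and $L_2\mathcal D(H)=\Phi H\Phi^T$. The minimizer of $\|\Xi-\Phi H\Phi^T\|$ is $H=\Phi^+\Xi\Phi^{+T}$, which proves the limit law.

GOE noise is isotropic for the Frobenius inner product. Least squares is therefore the efficient estimator in the experiment of part (i), and the Hájek–Le Cam theorem gives the matching lower bound. ∎

## G Proof of Corollary 1

PROOF. For $0<z<\min(1/\lambda,\gamma^{-1/2})$, put $u=z/(1-\lambda z)$ and

$$
\eta(u)=u^{-1}\sum_j\zeta_jz^{j+1}.
$$

The series and its derivative converge in $L^2$, so both lie in $\Lambda^\circ(\mathcal O)$. Define

$$
k(u,u')=1+\alpha uu',\qquad g(u,u')=(1+\lambda u)(1+\lambda u')-\gamma uu'.
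$$

Then $N(z)^TN(z')=k$, and (4) gives

$$
\operatorname{Cov}\{\eta(u),\eta(u')\}=\frac{2}{uu'}\Big(\frac{k^2}{1-\gamma zz'}-1\Big)=2\Big(2\alpha+\alpha^2uu'+\gamma\frac{k^2}{g}\Big). \tag{16}
$$

By (12) and (15), the efficient score $\Lambda^\circ(Q_\delta)$ for $\delta=(\dot b,\dot\lambda)$ is the unique element of $\Lambda^\circ(\mathcal O)$ whose covariance with $\eta(u)$ is

$$
2b\dot b+b^2\dot\lambda\,u\qquad\text{for all }u. \tag{17}
$$

Let $u_*=(x-1)/\lambda>0$. The equation for $x$ says that $g(u,u_*)=x\,k(u,u_*)$ for all $u$. In particular $g(u_*,u_*)>0$, so $u_*$ corresponds to an admissible $z$. Both $g$ and $k$ are symmetric and affine in each argument. Hence

$$
g=xk+\chi(u-u_*)(u'-u_*),\qquad \chi=\lambda^2-\gamma-\alpha x .
$$

It follows that

$$
\frac{k^2}{g}=\frac kx-\frac{\chi}{x^2}(u-u_*)(u'-u_*)+\frac{\chi^2(u-u_*)^2(u'-u_*)^2}{x^2g}.
$$

By (16), the covariances of $\eta(u)$ with $\eta(u_*)$ and with $\eta'(u_*)$ are affine in $u$. These two variables are linearly independent, as one sees from their coefficients on $e^T\Xi_c^\circ e$ for $c\ge1$. By (17), they span the efficient scores.

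Again by (17), $\eta'(u_*)/b^2$ has covariance $\dot\lambda$ with the score in direction $\delta$. It is therefore the efficient influence function for $\lambda$. Differentiating (16) in both arguments at $u_*$ gives its variance:

$$
\frac{2}{b^4}\Big(\alpha^2+\frac{\gamma\alpha}{x}-\frac{\gamma\chi}{x^2}\Big).
$$

The equation for $x$ gives $-\chi=\alpha+\gamma/x$, and (6) follows. ∎
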